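# Adaptive Markov Chain Monte Carlo with Hindsight

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Markov chain Monte Carlo (MCMC) method explores a distribution $\pi$ by running a kernel $P_\theta$ that depends on a tuning parameter $\theta$. An adaptive method changes this parameter during the run. On a computer it takes the form

$$X_{n+1}=\varphi(\theta_n,X_n,U_{n+1}),\tag{1.1}$$

where the inputs $U_1,U_2,\dots$ are i.i.d. and $\varphi(\theta,x,U_1)$ has law $P_\theta(x,\cdot)$.

Roberts and Rosenthal (2007) proved that the law of $X_n$ converges under two conditions, diminishing adaptation and containment. The main result of Atchadé, Fort, Moulines and Priouret (2011, Theorem 1.3.2; hereafter AFMP) extends this to kernels with different invariant distributions. Later work allows growing mixing times (Fort et al., 2011), Wasserstein distances (Brown and Rosenthal, 2024), adaptation that diminishes only on average (Laitinen and Vihola, 2024) and local versions of the conditions (Chotard, 2026). All these results rest on a third hypothesis: $(X_n,\theta_n)$ is adapted to a filtration for which

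$$\mathbb E[f(X_{n+1})\mid\mathcal F_n]=P_{\theta_n}f(X_n).\tag{1.2}$$

In effect, $\theta_n$ must be chosen in ignorance of the inputs to come. This can fail when a sampler is tuned and then rerun on the same seed, or when a run is rewound and retuned. It can also fail when the parameter is updated between the sweeps of a parallel-in-time solver, which draws all its inputs in advance (for such solvers see Zoltowski et al., 2025). We know of no earlier convergence theorem for adaptive MCMC that allows such dependence.

The purpose of this paper is to remove (1.2). The parameters may depend in any way on the whole input sequence, and they need only move slowly. We prove the following on a general state space.

- The conclusion of AFMP's theorem holds, in total variation, outside a set of times of density zero. The usual drift conditions still give the containment that is needed.
- The exceptional set cannot be removed in general. It disappears if $\varphi$ regenerates and $\theta_n$ is asymptotically independent of the next few inputs. Every convergent parameter sequence has this property, even when its limit is chosen with hindsight.
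- For uniformly ergodic kernels and steps of order $n^{-a}$, $0<a<2$, the worst averaged bias has exact order $n^{-a/4}$.
- The strong law of large numbers for a bounded function holds for all slowly moving parameter sequences at once, outside a single null set.

In exchange we impose a growth condition on the parameter space and a regularity condition on $\varphi$, and we show that neither can be dropped. When the transition densities depend regularly on $\theta$, an exact implementation satisfying the second condition always exists.

The guiding idea is that a slowly moving parameter can carry little information about the inputs. It has ancestors in the theory of selection rules for normal sequences (Weiss, 1971; Kamae, 1973) and in information bounds on selection bias (Russo and Zou, 2016). Here a real parameter can encode the entire future, so we count the trajectories it can produce instead.

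Section 2 sets up the framework. Section 3 treats the marginal distribution and Section 4 the law of large numbers. Section 5 applies the results to the random walk Metropolis algorithm. The proofs are in Sections 6 and 7.

## 2 Algorithms

### 2.1 A general framework for adaptation with hindsight

The state space $\mathsf X$ is standard Borel, and the parameter space $\Theta$ carries a jointly measurable pseudo-metric $d$. Balls are closed. The inputs are i.i.d. with law $m$ on a space $\mathsf U$, and $X_0$ is independent of them. The *update function* $\varphi$ is measurable.

A *schedule* is any sequence $\{\theta_n,n\ge0\}$ in $\Theta$. It determines $\{X_n\}$ through (1.1). A *random schedule* is any sequence of $\Theta$-valued random variables, and nothing is assumed about its joint law with the inputs. Put

$$\ell_n=\sum_{k<n}d(\theta_k,\theta_{k+1}).$$

Borrowing a term from Laitinen and Vihola (2024), we call a schedule *waning* if $\ell_n/n\to0$. If $d$ is bounded and $d(\theta_n,\theta_{n+1})\to0$ in probability, the schedule is waning in probability.

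An *envelope* of a set $B\subseteq\Theta$ is a kernel $\Gamma$ from $\mathsf X\times\mathsf U$ to $\mathsf X$, given by a countable sum of finite kernels, such that

$$\Gamma\big(x,u,\{\varphi(\theta,x,u)\}\big)\ge1\qquad\text{for all }\theta\in B,\ x\in\mathsf X,\ u\in\mathsf U .$$

Its *mean* is $K(x,\cdot)=\int\Gamma(x,u,\cdot)\,m(du)$, and its *excess* is $\sup_xK(x,\mathsf X)-1$. The excess bounds the expected number of additional states that become reachable when $\theta$ ranges over $B$. If it is at most $\varepsilon$, then for $\theta\in B$ the measure $(K-P_\theta)(x,\cdot)$ is non-negative and has mass at most $\varepsilon$.

### 2.2 Examples of update functions

A singleton $\{\theta\}$ has the envelope $\delta_{\varphi(\theta,x,u)}$, of excess zero. This covers every update function when $\Theta$ is finite.

Many samplers choose among finitely many candidates. Let $u=(w,\xi)$, with $\xi$ uniform on $(0,1]$ and independent of $w$. Suppose that $\varphi(\theta,x,u)=y_j(x,w)$ when $F_{j-1}<\xi\le F_j$, where the thresholds $0=F_0\le F_1(\theta,x,w)\le\dots\le F_r=1$ are $L$-Lipschitz in $\theta$. Then the ball $B(s,\delta)$ has the envelope

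$$\sum_{j=1}^r\mathbb 1\{F_{j-1}(s,x,w)-L\delta\le\xi\le F_j(s,x,w)+L\delta\}\,\delta_{y_j(x,w)},$$

whose excess is at most $2rL\delta$. This covers random scan Gibbs samplers with adapted selection probabilities. It covers Metropolis samplers in which $\theta$ enters only the acceptance probability, in a uniformly Lipschitz way. It also covers every family of kernels on a finite space, sampled by inversion, with $d$ the uniform total variation distance between kernels. A construction for general kernels is given in Proposition 3.4.

## 3 Convergence of the marginal distribution

Without (1.2), conditions on the kernels alone cannot suffice. Let $\mathsf X=\{-1,1\}$, $\Theta=[0,1/2]$ and $u=(\sigma,\xi)$, where $\sigma$ is a fair sign and $\xi$ is an independent uniform variable. Consider

$$\varphi^{(1)}(\theta,x,u)=\sigma(-1)^{\mathbb 1\{\xi\le\theta\}},\qquad\varphi^{(2)}(\theta,x,u)=x\,\varphi^{(1)}(\theta,x,u).\tag{3.1}$$

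In both cases every $P_\theta(x,\cdot)$ equals the uniform law $\pi$. Yet with $\varphi^{(1)}$, the choice $\theta_n=\frac12\mathbb 1\{\sigma_{n+1}=-1\}$ gives $\mathbb E[X_{n+1}]=1/2$. If this choice is made only when $n$ is a square, with linear interpolation in between, then $|\theta_{n+1}-\theta_n|\to0$ and the bias persists at infinitely many times. Our main result says that for a slowly moving parameter such times have density zero.

### 3.1 Notations

We write $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$ and $D(\theta,\theta')=\sup_x\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|$. The invariant distribution of $P_\theta$ is $\pi_\theta$. As usual, $D$ and $\theta\mapsto\pi_\theta$ are taken to be measurable. Set

$$\mu_n=\mathbb P(X_n\in\cdot),\qquad\bar\pi_n=\mathbb E[\pi_{\theta_n}],\qquad M_\varepsilon(x,\theta)=\inf\{N:\|P^N_\theta(x,\cdot)-\pi_\theta\|\le\varepsilon\}.$$

For a bounded non-negative sequence, $\mathcal L(a_n)$ denotes either $\limsup_na_n$ (the *ordinary sense*) or $\limsup_nn^{-1}\sum_{k<n}a_k$ (the *mean sense*). Both functionals are monotone, subadditive and shift invariant. In the mean sense, $\mathcal L(a_n)=0$ says that $a_n\to0$ outside a set of density zero. Constants $C$ may change from line to line.

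### 3.2 Main result

We first isolate a condition that can replace (1.2). The other three conditions, in the ordinary sense, are those of AFMP.

**A0** For every $\varepsilon>0$ there are a filtration $\{\mathcal G_n\}$ and a $\Theta$-valued process $\{\vartheta_n\}$ such that $(X_n,\vartheta_n)$ is adapted and $\mathcal L(e_n)\le\varepsilon$, where
$$e_n=\mathbb E\Big[D(\theta_n,\vartheta_n)+\big\|\mathbb P(X_{n+1}\in\cdot\mid\mathcal G_n)-P_{\vartheta_n}(X_n,\cdot)\big\|\Big].$$

**A1** Each $P_\theta$ has a unique invariant distribution $\pi_\theta$.

**A2** *(Diminishing adaptation)* $\mathcal L\big(\mathbb E[D(\theta_n,\theta_{n+1})]\big)=0$.

**A3** *(Containment)* For every $\varepsilon>0$, $\lim_{N\to\infty}\mathcal L\big(\mathbb P(M_\varepsilon(X_n,\theta_n)>N)\big)=0$.

**Theorem 3.1.** *Let $\{(X_n,\theta_n)\}$ be any process satisfying A0–A3 in one of the two senses. Then, in the same sense,*
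$$\lim_{N\to\infty}\mathcal L\big(\|\mu_{n+N}-\bar\pi_n\|\big)=0\qquad\text{and}\qquad\mathcal L\big(\|\mu_n-\bar\pi_n\|\big)=0 .$$

Under (1.2) one can take $e_n=0$, so this statement contains Theorem 1.3.2 of AFMP. Its proof follows theirs. The substantial point is that A0 holds automatically in the mean sense, whatever the schedule knows about the inputs. We need two conditions, neither of which involves the schedule.

**H1** For every $\delta>0$ there is $C$ such that any ball of radius $R$ contains at most $e^{C(1+R)}$ points at mutual distances larger than $\delta$.

**H2** For every $\varepsilon>0$ there is $\delta>0$ such that every ball of radius $\delta$ has an envelope of excess at most $\varepsilon$.

Condition H1 holds for every subset of $\mathbb R^q$, bounded or not, and for every totally bounded space.

**Theorem 3.2.** *Assume H1 and H2. Every random schedule that is waning in probability satisfies A0 and A2 in the mean sense. If A1 holds and A3 holds in the mean sense, then*
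$$\lim_{n\to\infty}\frac1n\sum_{k<n}\ \sup_{|f|\le1}\big|\mathbb E[f(X_k)-\pi_{\theta_k}(f)]\big|=0.\tag{3.2}$$

In particular, if $\pi_\theta=\pi$ for all $\theta$, then $\|\mu_n-\pi\|\to0$ outside a set of density zero. More generally, any limit of $\bar\pi_n$ transfers to $\mu_n$ outside such a set, which extends Theorem 1.3.3 of AFMP.

### 3.3 Sufficient conditions for A1, A3 and H2

We use the standard drift and minorization conditions.

**B1** There are a measurable $V:\mathsf X\to[1,\infty)$ and constants $\lambda\in(0,1)$, $b<\infty$ such that $P_\theta V\le\lambda V+b$ for all $\theta$. For every $v$ there are $\kappa_v\in(0,1]$ and a probability $\nu_v$ such that $P_\theta(x,\cdot)\ge\kappa_v\nu_v$ for all $\theta$ whenever $V(x)\le v$.

Condition B1 implies A1, and there are $C<\infty$ and $\rho<1$ such that
$$\sup_\theta\|P_\theta^N(x,\cdot)-\pi_\theta\|\le C\rho^NV(x);\tag{3.3}$$
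see Fort et al. (2011, Lemma 2.3). Without (1.2), however, the drift inequality cannot be iterated along the process. We use the following conditions, in which $\lambda<1$ and $b$ may first be enlarged.

**H3** The envelopes in H2 can be chosen so that $KV\le\lambda V+b$.

**H4** There are a set $\mathsf U_0$ with $\kappa=m(\mathsf U_0)>0$ and a measurable map $\psi$ such that $\varphi(\theta,x,u)=\psi(u)$ whenever $u\in\mathsf U_0$ and $V(x)\le4b/(1-\lambda)$.

Condition H4 is the splitting of Nummelin (1978), built into the update function. It is a local form of the coupling regions of Chen et al. (2011), and it is needed only for Theorem 3.6.

**Proposition 3.3.** *Under B1 and H1–H3, every random schedule that is waning in probability satisfies A3 in the mean sense.*

The requirements on $\varphi$ can be met under a condition on the kernels alone.

**B2** $P_\theta(x,dy)=p_\theta(x,y)R(x,dy)$ for a Markov kernel $R$ and a jointly measurable $p$. For every $\varepsilon>0$ there is $\delta>0$ such that, on each ball of radius $\delta$, there are measurable bounds $0\le\underline p\le p_\theta\le\overline p$ for which $G(x,dy)=(\overline p-\underline p)(x,y)R(x,dy)$ satisfies $G1\le\varepsilon$ and $GV\le\varepsilon V$.

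**Proposition 3.4.** *(i) Under B2 with $V=1$, the family $\{P_\theta\}$ has an update function satisfying H2.*

*(ii) Under B1 and B2, it has an update function satisfying H2, H3 and H4.*

Theorem 3.2 and Proposition 3.3 together give the next result.

**Theorem 3.5** (Convergence of the marginal outside a set of density zero)**.** *Under B1 and H1–H3, (3.2) holds for every random schedule that is waning in probability.*

To remove the exceptional times we introduce one more condition.

**I** For every $N$ and every bounded Lipschitz $g:\Theta\to\mathbb R$, $\ \mathbb E[g(\theta_n)\mid U_{n+1},\dots,U_{n+N}]-\mathbb E[g(\theta_n)]\to0$ in probability.

**Theorem 3.6** (Convergence of the marginal)**.** *Assume B1 and H2–H4, and let $\Theta$ be totally bounded. If a random schedule satisfies I and $d(\theta_n,\theta_{n+1})\to0$ a.s., then $\lim_n\|\mu_n-\bar\pi_n\|=0$.*

Condition I is trivial if $\theta_n$ is independent of the future inputs. It holds for a diminishing schedule that looks a bounded number $L$ of steps ahead, since $\theta_n$ can be replaced by $\theta_{n-L}$. It also holds for *every* a.s. convergent schedule. Indeed, $g(\theta_n)$ then converges in $L^1$ to some $Z$, and $\mathbb E[Z\mid U_{n+1},U_{n+2},\dots]\to\mathbb E[Z]$ by backward martingale convergence and the zero-one law.

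### 3.4 Rate of convergence and optimality

**Theorem 3.7.** *Let $\Theta\subset\mathbb R^q$ be bounded. Suppose that (3.3) holds with $V=1$ and that, for every $\delta$, balls of radius $\delta$ have envelopes of excess at most $L\delta$. Fix $A>0$ and $a\in(0,2)$, and consider random schedules with $|\theta_{n+1}-\theta_n|\le A(n+1)^{-a}$.*

*(i) There is $C$ such that $n^{-1}\sum_{k<n}\|\mu_k-\bar\pi_k\|\le Cn^{-a/4}$ for all these schedules and all $n\ge1$.*

*(ii) For $\varphi^{(2)}$ in (3.1), one such schedule satisfies $\liminf_nn^{a/4-1}\sum_{k<n}\|\mu_k-\pi\|>0$, and another satisfies $\limsup_n\|\mu_n-\pi\|>0$. Both converge to $0$.*

For comparison, under (1.2) the bound (6.1) below gives the order $n^{-a}$ up to logarithms. Part (ii) also shows that Theorem 3.6 fails without H4. The example following (3.1) shows that it fails without I.

Condition H2 says that a small change of $\theta$ rarely changes the next state. Some condition of this kind is necessary, even if the schedule looks only one step ahead.

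**Proposition 3.8.** *Assume A1. Let $d(\theta^j,\theta^\star)\to0$ and put*
$$c_\star=\inf_J\ (\pi_{\theta^\star}\otimes m)\{(x,u):\varphi(\theta^j,x,u)\ne\varphi(\theta^\star,x,u)\text{ for some }j\ge J\}.$$
*There is a random schedule converging to $\theta^\star$, with $\theta_n$ a function of $(X_n,U_{n+1})$, such that $\liminf_nn^{-1}\sum_{k<n}\|\mu_k-\pi_{\theta^\star}\|\ge c_\star/6$.*

Nor can H1 be omitted. Give $\Theta=[0,1]^{\mathbb N}$ its product $\sigma$-field and the discrete metric, and let the inputs be uniform on $[0,1]$. Put $\varphi(\theta,x,u)=1$ if $u\le1/2$ or $u$ is a coordinate of $\theta$, and $\varphi(\theta,x,u)=-1$ otherwise. Then H2 holds and every $P_\theta(x,\cdot)$ is uniform. The constant schedule $\theta_n=(U_1,U_2,\dots)$ nevertheless gives $X_n=1$ for all $n\ge1$.

## 4 Strong law of large numbers

Strong laws for adaptive MCMC are usually obtained from a martingale built on the Poisson equation (Andrieu and Moulines, 2006; AFMP, Theorem 1.4.3; Laitinen and Vihola, 2024). The martingale property comes from (1.2), and the null set depends on the adaptation rule. We keep the decomposition and replace the martingale estimate by a bound over all reachable trajectories. This allows the quantifiers to be exchanged.

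**Theorem 4.1.** *Assume B1 and H1–H3, and let $f$ be bounded and measurable. There is an event of probability one on which, for every waning schedule,*
$$\lim_{n\to\infty}\frac1n\sum_{k<n}\{f(X_k)-\pi_{\theta_k}(f)\}=0 .$$

Under (1.2), AFMP also treat certain unbounded functions. We make no claim about those.

## 5 Convergence of the adaptive random walk Metropolis sampler

Let $\mathsf X=\mathbb R^q$ and let $\Theta$ be a compact set of positive definite matrices. Let $P_\theta$ be the random walk Metropolis kernel with target $\pi$ and increments $\mathcal N(0,\theta)$.

**RW** The density $\pi$ is positive and continuously differentiable, and
$$\lim_{|x|\to\infty}\frac{x}{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{|x|\to\infty}\frac{x}{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0 .$$

**Theorem 5.1.** *Under RW, the family $\{P_\theta\}$ has an update function with the following properties.*

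*(i) If $|\theta_{n+1}-\theta_n|\to0$ in probability, then $\|\mu_n-\pi\|\to0$ outside a set of density zero.*

*(ii) If $\theta_n$ converges a.s., then $\|\mu_n-\pi\|\to0$.*

*(iii) For each bounded measurable $f$, almost surely, $n^{-1}\sum_{k<n}f(X_k)\to\pi(f)$ for every waning schedule.*

The covariances may be computed from the future of the run, or from any number of earlier runs on the same seed. The update function is the one from Proposition 3.4. The textbook update, which proposes $x+\theta^{1/2}Z$, is not covered. By Proposition 3.8, statements (i) and (ii) are false for it as soon as $\Theta$ is infinite.

## 6 Proof of the main results

We use the rounded schedule $\{\vartheta_k\}$ and the relation $\preceq$ defined in Section 7. We also use the telescoping bound $\|P_\theta^N(x,\cdot)-P_{\theta'}^N(x,\cdot)\|\le ND(\theta,\theta')$.

### 6.1 Proof of Section 3

#### Proof of Theorem 3.1

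Here $\vartheta_n$ is the process given by A0. Fix $n$, $N$ and $|f|\le1$, and put $g_j=P_{\vartheta_n}^{N-j}f$. These random functions are $\mathcal G_n$-measurable, and $g_j=P_{\vartheta_n}g_{j+1}$. Conditioning on $\mathcal G_{n+j}$ and using the triangle inequality for $D$ gives
$$\big|\mathbb E[g_{j+1}(X_{n+j+1})-g_j(X_{n+j})]\big|\le e_{n+j}+\mathbb E[D(\theta_{n+j},\theta_n)]+e_n .$$
Summing over $j$ and replacing $P^N_{\vartheta_n}$ by $P^N_{\theta_n}$, we obtain
$$\big\|\mu_{n+N}-\mathbb E[P^N_{\theta_n}(X_n,\cdot)]\big\|\le\sum_{j<N}\big\{e_{n+j}+2e_n+\mathbb E[D(\theta_{n+j},\theta_n)]\big\}.\tag{6.1}$$
By A0 and A2, the functional $\mathcal L$ vanishes on the left side. Hence
$$\mathcal L(\|\mu_{n+N}-\bar\pi_n\|)\le r_N:=\mathcal L\big(\mathbb E\|P^N_{\theta_n}(X_n,\cdot)-\pi_{\theta_n}\|\big).$$
Since $\|P_\theta^N(x,\cdot)-\pi_\theta\|$ is non-increasing in $N$, A3 gives $r_N\to0$. This is the first assertion. For the second, write
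$$\|\mu_{n+N}-\bar\pi_{n+N}\|\le\|\mu_{n+N}-\bar\pi_n\|+\|\bar\pi_n-\mu_{n+2N}\|+\|\mu_{n+2N}-\bar\pi_{n+N}\|.$$
It follows that $\mathcal L(\|\mu_n-\bar\pi_n\|)\le2r_N+r_{2N}$ for every $N$. ∎

#### Proof of Theorem 3.2

Fix $\varepsilon\le1/16$, let $\vartheta$ be the rounded schedule, and put $\mathcal G_k=\sigma(\vartheta_{0:k},X_{0:k})$. Let $Q_k(s_{0:k},x_{0:k},\cdot)$ be a regular conditional law of $X_{k+1}$ given these variables.

The $\sigma$-field of $\mathsf X$ is countably generated, so $Q_k-P_{s_k}(x_k,\cdot)$ has a jointly measurable density with respect to $Q_k+P_{s_k}(x_k,\cdot)$. Let $f_k$ be the sign of this density. With this choice, the sum $\Sigma_n$ in (7.2) satisfies
$$\mathbb E[\Sigma_n]=\sum_{k<n}\mathbb E\big\|\mathbb P(X_{k+1}\in\cdot\mid\mathcal G_k)-P_{\vartheta_k}(X_k,\cdot)\big\|.$$
Since $|\Sigma_n|\le2n$, Lemma 7.2(iii) gives $\limsup_n\mathbb E[\Sigma_n]/n\le4\sqrt\varepsilon$. With Lemma 7.2(i) we get $\mathcal L(e_n)\le4\sqrt\varepsilon+2\varepsilon$, which proves A0.

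Lemma 7.2(i) also gives
$$\frac1n\sum_{k<n}D(\theta_k,\theta_{k+1})\le2\wedge\Big(4\varepsilon+\frac{2\ell_n}{n\delta}\Big),$$
which proves A2. Theorem 3.1 now yields (3.2). ∎

#### Proof of Proposition 3.3

Fix $v\ge1$ and put $W=V+v$. Use the envelopes given by H3. Then $K_sW\le W-(1-\lambda)V+b+\varepsilon v$, and therefore
$$\log\frac{K_sW}{W}\le-\frac{1-\lambda}2\,\mathbb 1\{V>v\}+\frac bv+\varepsilon .$$
Apply Lemma 7.2(ii) with $h_k=W(x_{k+1})/K_{s_k}W(x_k)$. Along the trajectory,
$$\sum_{k<n}\log h_k=\log W(X_n)-\log W(X_0)-\sum_{k<n}\log\frac{K_{\vartheta_k}W}{W}(X_k).$$
Since $W\ge1$ and $\varepsilon$ is arbitrary, we obtain
$$\frac1n\sum_{k<n}\mathbb 1\{V(X_k)>v\}\preceq\frac{2b}{(1-\lambda)v}.\tag{6.2}$$
The left side is bounded, so the same bound holds for the upper limit of its expectation. By (3.3), each function $M_\eta$ is bounded on $\{V\le v\}\times\Theta$. Letting $v\to\infty$ proves A3. ∎

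#### Proof of Proposition 3.4

(i) We use the Poisson functional representation of Li and El Gamal (2018). Let $u=(T_i,\xi_i)_{i\ge1}$, where the $T_i$ are the points of a unit rate Poisson process on $(0,\infty)$ and the $\xi_i$ are independent uniform variables. Choose a measurable map $y$ such that $Y_i=y(x,\xi_i)$ has law $R(x,\cdot)$. Define $\varphi(\theta,x,u)=Y_i$, where $i$ is the first index at which $T_i/p_\theta(x,Y_i)$ attains a finite minimum. If there is no such index, put $\varphi(\theta,x,u)=x$.

Fix a ball as in B2, with $\varepsilon<1$. For $g\ge0$, the number of indices with $T_i\le tg(Y_i)$ is Poisson with mean $tRg(x)$. Hence $\tau=\inf_iT_i/\underline p(x,Y_i)$ is exponential with rate $\underline a(x)=\int\underline p(x,y)R(x,dy)\ge1-\varepsilon$. Let $E_x$ be the event that $\tau<\infty$ and only finitely many $i$ satisfy $T_i\le(\tau+1)\overline p(x,Y_i)$. It has probability one, and on it a finite minimum is attained for every $\theta$ in the ball. Therefore
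$$\Gamma=\mathbb 1_{E_x^c}\,\delta_x+\sum_i\mathbb 1\Big\{\frac{T_i}{\overline p(x,Y_i)}\le\inf_{j\ne i}\frac{T_j}{\underline p(x,Y_j)}\Big\}\delta_{Y_i}$$
is an envelope.

The Mecke formula (Last and Penrose, 2018, Theorem 4.1) computes the expectation of such a sum by integrating the point $(T_i,Y_i)$ against the intensity $dt\,R(x,dy)$, the other points being replaced by a fresh copy of the process. It gives
$$K(x,dy)=\mathbb E[\tau]\,\overline p(x,y)R(x,dy)=\overline p(x,y)R(x,dy)/\underline a(x).$$
The case $\underline p=\overline p=p_\theta$ shows that the law of $\varphi(\theta,x,U_1)$ is dominated by $P_\theta(x,\cdot)$, and so equals it. In general $K\le(P_\theta+G)/(1-\varepsilon)$ for $\theta$ in the ball, which gives H2.

(ii) Put $\lambda'=(1+\lambda)/2$, $b'=2b$, $v=4b'/(1-\lambda')$ and $\kappa=\kappa_v/2$. Define $P'_\theta=(P_\theta-\kappa\nu_v)/(1-\kappa)$ on $\{V\le v\}$, and $P'_\theta=P_\theta$ elsewhere. On $\{V\le v\}$, let $g(x,\cdot)$ be a jointly measurable density of $\nu_v$ with respect to $R(x,\cdot)$. The map $p\mapsto(p-\kappa g)^+/(1-\kappa)$ turns $p_\theta,\underline p,\overline p$ into densities and bounds for $P'_\theta$, and it at most doubles the gap. So (i) applies to $P'_\theta$.

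Add to the input an independent coin with success probability $\kappa$ and an independent draw from $\nu_v$. Return this draw if the coin succeeds and $V(x)\le v$. Otherwise use the update function of $P'_\theta$. The result is an update function for $P_\theta$. Defining its envelopes by the same two cases gives $K\le(P_\theta+G)/(1-2\varepsilon)$. For small $\varepsilon$ this yields H2, H3 and H4 with the constants $\lambda',b'$. ∎

#### Proof of Theorem 3.6

Put $\mathcal C=\{V\le4b/(1-\lambda)\}$. This set is non-empty, because B1 gives $\inf V\le b/(1-\lambda)$. Fix $x_\star\in\mathcal C$ and note that
$$\int_{\mathsf U_0}V(\psi(u))\,m(du)\le\lambda V(x_\star)+b.\tag{6.3}$$
Say that the process *regenerates* at time $i\ge1$ if $X_{i-1}\in\mathcal C$ and $U_i\in\mathsf U_0$. In that case $X_i=\psi(U_i)$.

*Step 1: hindsight cannot prevent regeneration.* We show that
$$\omega_M:=\sup_n\mathbb P(\text{no regeneration in }(n,n+M])\longrightarrow0\qquad(M\to\infty).$$
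Round the schedule with $\varepsilon=\kappa/16$. The set $S$ is finite. Let $\Gamma'_s$ be $\Gamma_s$ set to zero on $\mathcal C\times\mathsf U_0$, and let $K'_s$ be its mean. Then $K'_s1\le1+\varepsilon-\kappa\mathbb 1_{\mathcal C}$. For $W=V+2b/\kappa$ this gives
$$K'_sW\le W-(1-\lambda)V+\tfrac32b-2b\mathbb 1_{\mathcal C}\le W-\tfrac12(1-\lambda)V\le\rho W$$
for some $\rho<1$, which we take large enough for (3.3) to hold as well.

For $z\in(0,1)$, the sum of $z^{\text{number of changes}}$ over all words in $S^j$ is at most $|S|(1+z|S|)^j$. So the number of words with at most $h+j/L$ changes is at most $|S|z^{-h-j/L}(1+z|S|)^j$. Choose $z$ small and then $L$ large, so that this number is at most $C_h\rho^{-j/2}$ for all $h$ and $j$.

Let $\Omega_h$ be the event that $W(X_0)\le h$ and that, for every $j$, any $j$ consecutive terms of $\vartheta$ contain at most $h+j/L$ changes. Between two changes the schedule travels more than $\delta$. The gaps between changes therefore tend to infinity a.s., and $\mathbb P(\Omega_h)\to1$ as $h\to\infty$.

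Suppose there is no regeneration in $(n,n+M]$. Let $i\le n$ be the last regeneration time, or $0$ if there is none, and put $j=n+M-i$. Then $X_{i:i+j}$ is compatible with the word $\vartheta_{i:i+j-1}$, for the kernels $\Gamma'_s$ and the inputs $U_{i+1:i+j}$.

For a fixed word $s$ and starting point $x$, Markov's inequality bounds the probability that a compatible path exists by $K'_{s_0}\cdots K'_{s_{j-1}}1(x)\le\rho^jW(x)$. The possible starting points $X_0$ and $\psi(U_i)$ are independent of the later inputs. Summing over $i$ and over words, and using (6.3), we get
$$\omega_M\le\mathbb P(\Omega_h^c)+C'_h\sum_{j\ge M}\rho^{j/2}.$$
Let $M\to\infty$ and then $h\to\infty$.

*Step 2: frozen chains merge.* This step is in the spirit of Propp and Wilson (1996). Run two chains with the same fixed parameter and the same inputs. Put $\overline W(x,x')=\{V(x)+V(x')+2b/\kappa\}\mathbb 1\{x\ne x'\}$. By H4, for $x\ne x'$ its expectation after one step is at most
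$$\overline W(x,x')-(1-\lambda)\{V(x)+V(x')\}+2b-2b\mathbb 1_{\mathcal C\times\mathcal C}(x,x')\le\rho\,\overline W(x,x').$$
So the chains differ after $N$ steps with probability at most $\rho^N\overline W(x,x')$.

Fix $M$, $N$ and a new $\varepsilon$, and put $n'=n+M+N$. Choose $\delta$ by H2, and now let $\Gamma_s$ be an envelope of $B(s,\delta)$ of excess at most $\varepsilon$. Let $Y^s$ be the state at time $n'$ of the chain with parameter $s$ started from $x_\star$ at time $n$. Let $E_s$ be the event that, for every $i\in(n,n+M]$ with $U_i\in\mathsf U_0$, the chain with parameter $s$ started from $\psi(U_i)$ at time $i$ has two properties:

- it equals $Y^s$ at time $n'$;
- at each of its steps up to time $n'$, its state $x$ and input $u$ satisfy $\Gamma_s(x,u,\mathsf X)<2$.

The mass $\Gamma_s(x,u,\mathsf X)$ is at least $1$ and has mean at most $1+\varepsilon$. It therefore reaches $2$ with probability at most $\varepsilon$. With (6.3) and the drift inequality, this gives
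$$\mathbb P(E_s^c)\le CM\rho^N+M(M+N)\varepsilon,$$
where $C$ does not depend on $s,n,M,N,\varepsilon$.

When $\Gamma_s(x,u,\mathsf X)<2$, all parameters in $B(s,\delta)$ produce the same next state. Hence $X_{n'}=Y^s$ provided that $E_s$ occurs, the process regenerates in $(n,n+M]$, and $\theta_n,\dots,\theta_{n'}\in B(s,\delta)$.

*Step 3: conclusion.* Take a finite Lipschitz partition of unity $\{g_s\}$ on $\Theta$, with $g_s$ vanishing outside $B(s,\delta/2)$. With probability tending to one, $d(\theta_k,\theta_n)\le\delta/2$ for $n\le k\le n'$. So, uniformly in $|f|\le1$,
$$\Big|\mu_{n'}(f)-\sum_s\mathbb E[g_s(\theta_n)f(Y^s)]\Big|\le2\omega_M+2\sum_s\mathbb E[g_s(\theta_n)\mathbb 1_{E_s^c}]+o(1).$$
Both $Y^s$ and $E_s$ depend only on $U_{n+1:n'}$. By I, we may replace $g_s(\theta_n)$ by its expectation in both sums, with an error $o(1)$ that is uniform in $f$. Moreover, for every $\theta\in B(s,\delta)$, the number $\mathbb E[f(Y^s)]=P_s^{M+N}f(x_\star)$ is within $2(M+N)\varepsilon+C\rho^N$ of $\pi_\theta(f)$. Taking $\theta=\theta_{n'}$ yields
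$$\limsup_n\|\mu_n-\bar\pi_n\|\le2\omega_M+CM\rho^N+CM(M+N)\varepsilon .$$
Let $\varepsilon\to0$, then $N\to\infty$, then $M\to\infty$. ∎

#### Proof of Theorem 3.7

Put $\zeta=2/(2-a)>1$, so that $\zeta a=2(\zeta-1)$, and let $t_j=\lfloor j^\zeta\rfloor$. The block $[t_j,t_{j+1})$ has length of order $(j+1)^{\zeta-1}$. The number $J\le n$ of blocks meeting $[0,n)$ is of order $n^{1-a/2}$.

(i) Between $t_j$ and $t_{j+1}$ the schedule travels at most $\delta_j=C(j+1)^{1-\zeta}$. Let $S_j$ be a maximal $\delta_j$-separated subset of $\Theta$. Throughout block $j$, let $\vartheta_k$ be the first point of $S_j$ within $\delta_j$ of $\theta_{t_j}$, and use an envelope of $B(\vartheta_k,2\delta_j)$. Its excess is at most $\varepsilon_k=2L\delta_j$, so $\sum_{k<n}\varepsilon_k\le CJ$.

The values of $\vartheta$ on blocks $j$ and $j+1$ differ by at most $2\delta_j+\delta_{j+1}\le C\delta_{j+1}$. By comparison of volumes, there is a bounded number of choices at each block. Thus $\vartheta_{0:n-1}$ belongs to a deterministic set of at most $e^{CJ}$ words.

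Let $|f_k|\le1$ be deterministic functions on $\mathsf X$, and put $G_{k,s}=\sum_{i\ge0}(P_s^i-\pi_s)f_{k+i}$. Then $|G_{k,s}|\le C_1$ and $G_{k,s}-P_sG_{k+1,s}=f_k-\pi_s(f_k)$. Telescoping within blocks gives
$$\sum_{k<n}\{f_k(X_k)-\pi_{\vartheta_k}(f_k)\}\le C_1\Sigma_n+2C_1J,$$
where $\Sigma_n$ is the sum (7.2) for the functions $G_{k+1,s_k}/C_1$.

Apply Lemma 7.1 on the disjoint union of the $S_j$, with uniform weights on the possible words and with the functions $h_k$ furnished by (7.1). For $t\in(0,1]$,
$$t\Sigma_n\le\log^+Z_n+CJ+nt^2/2+8\sum_{k<n}\varepsilon_k .$$
Since $\mathbb E[\log^+Z_n]\le1$, the choice $t=\sqrt{J/n}$ gives $\mathbb E[\Sigma_n]\le C\sqrt{nJ}$.

Finally, $(\pi_\theta-\pi_s)f=\pi_\theta(P_\theta-P_s)\sum_{i\ge0}(P_s^i-\pi_s)f$, so $\|\pi_{\theta_k}-\pi_{\vartheta_k}\|\le2C_1\varepsilon_k$. Choosing $f_k$ to attain $\|\mu_k-\bar\pi_k\|$ gives $\sum_{k<n}\|\mu_k-\bar\pi_k\|\le C\sqrt{nJ}\le Cn^{1-a/4}$.

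(ii) The update $\varphi^{(2)}$ is of the type described in Section 2.2, so it satisfies the hypotheses. Use $\theta=0$ on the first blocks. For large $j$, put $T=\lfloor(t_{j+1}-t_j)/3\rfloor$ and consider two options on block $j$. Option 0 keeps $\theta=0$. Option 1 sets
$$\theta_{t_j+i}=cT^{-2}\min(i,2T-i)\quad(0\le i\le2T),$$
and $\theta=0$ afterwards. For a small constant $c\le1/2$, both options respect the bound on the steps. The values of $\theta$ in option 1 sum to $c$. So the event $F$ that exactly one sign is flipped has probability at least $c(1-c)\ge c/2$.

Let $H_0$ and $H_1$ be the sums of $X_k$ over $t_j<k\le t_{j+1}$ under the two options, both started from the current state. Both have mean zero. On $F$, the two trajectories are opposite from time $t_j+2T$ on. Given the past at that time, $H_0-H_1$ is then a constant plus $2R$, where $R$ is a sum of at least $T$ independent fair signs. Hölder's inequality gives $\mathbb E|R|\ge(\mathbb ER^2)^{3/2}(\mathbb ER^4)^{-1/2}\ge\sqrt{T/3}$. By the symmetry of $R$,
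$$\mathbb E[\max(H_0,H_1)]=\tfrac12\mathbb E|H_0-H_1|\ge\tfrac c2\sqrt{T/3}.$$

On each block choose the option with the larger sum. This choice uses no input beyond the block, so the computation applies to each block in turn. Since $\|\mu_k-\pi\|=|\mathbb E[X_k]|$, summing over the completed blocks gives a lower bound of order $J^{(\zeta+1)/2}$, which is of order $n^{1-a/4}$.

For the second schedule, choose instead the option with the larger final state. Then $\mathbb E[X_{t_{j+1}}]\ge\mathbb P(F)\ge c/2$. ∎

#### Proof of Proposition 3.8

We define $\theta_n$ inductively, so that $X_n$ is independent of $U_{n+1}$. Put $b_n=\|\mu_n-\pi_{\theta^\star}\|/2$ and $Y=\varphi(\theta^\star,X_n,U_{n+1})$. Let $j\ge n$ be the first index for which $Y'=\varphi(\theta^j,X_n,U_{n+1})$ differs from $Y$. If there is none, put $Y'=Y$. Then $\mathbb P(Y'\ne Y)\ge c_\star-b_n$.

Since $\mathsf X$ is standard Borel, some finite partition separates $Y$ from $Y'$ with probability at least $\frac45\mathbb P(Y'\ne Y)$. Averaging over all unions of its cells, we find a set $B$ with $\mathbb P(Y'\in B,Y\notin B)\ge(c_\star-b_n)/5$. Take $\theta_n=\theta^j$ on this event and $\theta_n=\theta^\star$ elsewhere. Then
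$$\mu_{n+1}(B)\ge\pi_{\theta^\star}(B)-b_n+(c_\star-b_n)/5,$$
so $5b_{n+1}+6b_n\ge c_\star$. Averaging over $n$ gives the lower bound $2c_\star/11\ge c_\star/6$. ∎

### 6.2 Proof of Section 4

Let $|f|\le1$, fix $N$, and put $G_s=\sum_{j<N}P_s^jf$. Then $G_s-P_sG_s=f-P_s^Nf$. Let $\Sigma_n$ be the sum (7.2) for the functions $G_{s_k}/N$. Telescoping between the changes of $\vartheta$ gives
$$\Big|\sum_{k<n}(f-P^N_{\vartheta_k}f)(X_k)\Big|\le N|\Sigma_n|+2N(1+\ell_n/\delta).$$
Replacing $\vartheta_k$ by $\theta_k$ costs at most $2N\varepsilon$ per term. Since $\varepsilon$ is arbitrary, Lemma 7.2 gives $n^{-1}\big|\sum_{k<n}(f-P^N_{\theta_k}f)(X_k)\big|\preceq0$. By (3.3) and (6.2),
$$\frac1n\Big|\sum_{k<n}\{f(X_k)-\pi_{\theta_k}(f)\}\Big|\preceq C\rho^Nv+\frac{4b}{(1-\lambda)v}.$$
Letting $N\to\infty$ and then $v\to\infty$ through the integers proves Theorem 4.1. ∎

### 6.3 Proof of Section 5

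We check B2 and B1 with $V=(\pi/\sup\pi)^{-1/2}$. Write $\alpha(x,y)=1\wedge\pi(y)/\pi(x)$, and note that $\alpha(x,y)V(y)\le V(x)$.

Let $g_\theta$ be the density of $\mathcal N(0,\theta)$. Let $\underline g$ and $\overline g$ be its infimum and supremum over a ball of radius $\delta$. By compactness and dominated convergence,
$$\int(\overline g-\underline g)\le\omega(\delta):=\int\sup_{|\theta-\theta'|\le2\delta}|g_\theta-g_{\theta'}|\longrightarrow0\qquad(\delta\to0).$$
Take $R(x,\cdot)=\frac12\delta_x+\frac12\mathcal N(x,\mathrm{Id})$. The Lebesgue density of the accepted moves lies between $\alpha(x,y)\underline g(y-x)$ and $\alpha(x,y)\overline g(y-x)$. The atom at $x$ lies between $(1-\int\alpha\overline g)^+$ and $1-\int\alpha\underline g$. These bounds give $G1\le2\omega(\delta)$ and $GV\le2\omega(\delta)V$, which is B2.

Under RW, each $P_\theta$ satisfies $P_\theta V\le\lambda_\theta V+b_\theta$ for some $\lambda_\theta<1$ and $b_\theta<\infty$ (Jarner and Hansen, 2000, Theorems 4.1 and 4.3). By B2 such an inequality extends to a neighbourhood of $\theta$, and compactness makes it uniform. The level sets of $V$ are compact, and $\alpha(x,y)g_\theta(y-x)$ is bounded away from zero for $x,y$ in a compact set and $\theta\in\Theta$. Hence B1 holds.

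Theorem 5.1 now follows from Proposition 3.4 and Theorems 3.5, 3.6 and 4.1. ∎

## 7 Technical lemmas

The first lemma is a first moment computation of the kind used for branching random walks (Biggins, 1977). Let $S$ be countable. For $s\in S$, let $\Gamma_s$ be a countable sum of finite kernels from $\mathsf X\times\mathsf U$ to $\mathsf X$, with mean $K_s$. A path $x_{0:n}$ is *compatible* with a word $s\in S^n$ if $\Gamma_{s_k}(x_k,U_{k+1},\{x_{k+1}\})\ge1$ for all $k<n$.

**Lemma 7.1.** *Let $h_k(s_{0:k},x_{0:k+1})\ge0$ be measurable functions with $\int h_k\,K_{s_k}(x_k,dx_{k+1})\le1$. Let $w$ be a sub-probability on $S^n$. There is a function $Z_n\ge0$ of $(X_0,U_{1:n})$, with $\mathbb E[Z_n]\le1$, such that*
$$w(s)\prod_{k<n}h_k(s_{0:k},x_{0:k+1})\le Z_n$$
*for every word $s$ and every compatible path starting at $X_0$.*

*Proof.* With $x_0=X_0$, put
$$Z_n=\sum_sw(s)\int\prod_{k<n}h_k(s_{0:k},x_{0:k+1})\,\Gamma_{s_k}(x_k,U_{k+1},dx_{k+1}).$$
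A compatible path is an atom of mass at least one, which gives the inequality. By Tonelli's theorem we may integrate out $(U_n,x_n)$, then $(U_{n-1},x_{n-1})$, and so on. Each step contributes a factor at most one. ∎

Let $K$ be the mean of an envelope, of excess at most $\varepsilon$, of a set containing $s$. Write $K=P_s+(K-P_s)$ and apply Hoeffding's lemma to the first part. For $|f|\le1$ and $t\in(0,1]$ this gives
$$\int K(x,dy)\,e^{t\{f(y)-P_sf(x)\}}\le e^{t^2/2}+\varepsilon e^{2t}\le e^{t^2/2+8\varepsilon}.\tag{7.1}$$

Now assume H1 and H2, and fix $\varepsilon\le1/16$. Choose $\delta$ so that balls of radius $2\delta$ have envelopes of excess at most $\varepsilon$. Let $S$ be a maximal set of points at mutual distances larger than $\delta$. It is countable by H1. For $s\in S$, let $\Gamma_s$ be such an envelope of $B(s,2\delta)$. Let $[\theta]$ be the first point of $S$, in a fixed enumeration, within distance $\delta$ of $\theta$. The *rounded schedule* is defined by
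$$\vartheta_0=[\theta_0],\qquad\vartheta_{k+1}=\begin{cases}\vartheta_k&\text{if }d(\theta_{k+1},\vartheta_k)\le2\delta,\\ [\theta_{k+1}]&\text{otherwise.}\end{cases}$$
Since $\theta_k\in B(\vartheta_k,2\delta)$, the trajectory $X_{0:n}$ is always compatible with $\vartheta_{0:n-1}$. For measurable functions $f_k(s_{0:k},x_{0:k},y)$ bounded by one, put
$$\Sigma_n=\sum_{k<n}\Big\{f_k(\vartheta_{0:k},X_{0:k},X_{k+1})-\int P_{\vartheta_k}(X_k,dy)\,f_k(\vartheta_{0:k},X_{0:k},y)\Big\}.\tag{7.2}$$

For quantities $A_n$ depending on the schedule, we write $A_n\preceq c$ if $(A_n-c)^+\to0$ in both of the following ways:

- on a single event of probability one, for all waning schedules;
- in probability, for each random schedule that is waning in probability.

If $A_n\preceq c_j$ for all integers $j$, then $A_n\preceq\inf_jc_j$.

**Lemma 7.2.** *(i) $D(\theta_k,\vartheta_k)\le2\varepsilon$ for all $k$, and $\vartheta_{0:n}$ has at most $\ell_n/\delta$ changes.*

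*(ii) For functions $h_k$ as in Lemma 7.1, $\ n^{-1}\sum_{k<n}\log h_k(\vartheta_{0:k},X_{0:k+1})\preceq0$.*

*(iii) $|\Sigma_n|/n\preceq4\sqrt\varepsilon$.*

*Proof.* (i) For $\theta\in B(s,2\delta)$, the kernel $P_\theta-P_s=(K_s-P_s)-(K_s-P_\theta)$ is a difference of two non-negative kernels of mass at most $\varepsilon$. Let $i<j$ be successive times at which $\vartheta$ is reset, counting $0$ as such a time. Then $d(\theta_i,\theta_j)>\delta$, which bounds the number of changes. Also $d(\vartheta_i,\vartheta_j)\le d(\theta_i,\theta_j)+2\delta\le3d(\theta_i,\theta_j)$, so that
$$\sum_{k<n}d(\vartheta_k,\vartheta_{k+1})\le3\ell_n.\tag{7.3}$$

(ii) Fix $\eta>0$. By H1, for $\beta$ large enough,
$$\sup_{s\in S}\ \sum_{s'\in S\setminus\{s\}}e^{-\beta d(s,s')}\le\sum_{j\ge1}e^{C(1+(j+1)\delta)-\beta j\delta}\le\eta .$$
Let $w_0$ be a strictly positive probability on $S$. Then
$$w(s)=w_0(s_0)\exp\Big\{-n\eta-\beta\sum_{k<n-1}d(s_k,s_{k+1})\Big\}$$
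is a sub-probability on $S^n$. By Lemma 7.1 and (7.3), for every schedule,
$$\sum_{k<n}\log h_k\le\log Z_n-\log w_0(\vartheta_0)+n\eta+3\beta\ell_n .$$
The variable $Z_n$ does not depend on the schedule. Since $\mathbb P(Z_n>n^2)\le n^{-2}$, the Borel–Cantelli lemma gives $n^{-1}\log^+Z_n\to0$ a.s. Hence $n^{-1}\sum_{k<n}\log h_k\preceq\eta$, and $\eta$ is arbitrary.

(iii) By (7.1), part (ii) applies to $h_k=\exp\{t(f_k-P_{s_k}f_k(x_k))-t^2/2-8\varepsilon\}$. It gives $\Sigma_n/n\preceq t/2+8\varepsilon/t$. Take $t=4\sqrt\varepsilon$, and repeat the argument with $-f_k$. ∎
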